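\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\Au}{\mathcal{A}}
\newcommand{\Ma}{\mathcal{M}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\EN}{\mathcal{E}_N}
\newcommand{\HN}{\overline{\mathcal{H}}_N}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\title{First order error and selection of Mather measures\\ for the Markov chain approximation\\ of the weak KAM equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continuous time Markov chain approximation of the weak KAM equation on a lattice of mesh $1/N$, for a smooth Tonelli Lagrangian on the torus. In every dimension, $N$ times the error of the effective Hamiltonian lies asymptotically between two averages of the Green bundles. It converges to the least average of the stable bundle if each ergodic Mather measure has zero Lyapunov exponents, or sits on a rest point or on a hyperbolic periodic orbit isolated in the Aubry set. The limits of the lattice Mather measures then minimize this average.

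On the two-dimensional torus with nonzero rotation vectors, there can be several Mather measures only if the Mather set consists of periodic orbits. In this case we compute the first order error with no hyperbolicity, finiteness or transversality assumption. The same formula holds unless the orbits are hyperbolic and joined into a cycle within the Aubry set. A cycle adds one competitor, the mixture of its orbits with weights inversely proportional to their Lyapunov exponents. Its cost depends on the orders of tangency of the stable and unstable manifolds. In each of these cases, if the minimizer is unique, then the whole sequences of lattice Mather measures and normalized lattice solutions converge.

\medskip\noindent\textbf{MSC:} 49L25, 37J51, 60J28, 65N15, 37C29.
\end{abstract}

\section{Introduction}
\paragraph{Overview of the main results.}
Consider the weak KAM equation
\begin{equation}\label{intro:eq:KAM}
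H(x,-\nabla u)=\bar H
\end{equation}
on the torus $\td$, where $H$ is the Legendre transform of a Lagrangian $L$. Averboukh~\cite{Averboukh} approximated it by means of a controlled Markov chain on the lattice $\Lambda_N\triangleq(h\mathbb Z^d)/\mathbb Z^d$, $h=1/N$. Under a control $v\in\rd$, this chain has the generator
\begin{equation}\label{intro:eq:Q}
Q_vf(x)\triangleq\sum_{i=1}^d|v_i|\,\frac{f(x+h\operatorname{sgn}(v_i)e_i)-f(x)}{h}.
\end{equation}
The counterpart of \eqref{intro:eq:KAM} is the finite system
\begin{equation}\label{intro:eq:lattice}
\min_{v\in\rd}\big[L(x,v)+Q_v\varphi_N(x)\big]=-\HN,\qquad x\in\Lambda_N.
\end{equation}
He proved that $|\bar H-\HN|\le CN^{-1/2}$. He also proved that, along subsequences, the normalized functions $\varphi_N$ and the lattice Mather measures $\mu_N$ tend to a solution of \eqref{intro:eq:KAM} and to a Mather measure. In general neither object is unique, so it remains to find out which of them the scheme computes. We approach this selection problem through the first order error
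\[\EN\triangleq N(\bar H-\HN).\]
Throughout, $L$ is a $C^\infty$ Tonelli Lagrangian, which is more than is assumed in~\cite{Averboukh}.

The unstable and stable Green bundles over the Aubry set are represented by symmetric matrices $G^-\le G^+$. For $\mu$ in the set $\MM$ of Mather measures, put
\begin{equation}\label{intro:eq:Gamma}
\Gamma^\pm(\mu)\triangleq\frac12\int\sum_{i=1}^d|v_i|\,G^\pm_{ii}(x)\,\mu(d(x,v)).
\end{equation}
Our first result (Theorem~\ref{bounds:th}) needs no further assumption:
\[\inf_{\MM}\Gamma^-\le\liminf_{N\to\infty}\EN\le\limsup_{N\to\infty}\EN\le\inf_{\MM}\Gamma^+.\]

For the second result (Theorem~\ref{green:th}), assume that each ergodic Mather measure has zero Lyapunov exponents, or is carried by a rest point or by a hyperbolic periodic orbit isolated in the Aubry set. Then
\begin{equation}\label{intro:eq:green}
\lim_{N\to\infty}\EN=\min_{\MM}\Gamma^+.
\end{equation}
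Moreover, the limits of $\mu_N$ minimize $\Gamma^+$, and the limits of $\varphi_N$ are determined by their values on the supports of the minimizers.

The main result (Theorem~\ref{two:th}) concerns $d=2$. Its only additional assumption is that no Mather measure has zero rotation vector. Then either the Mather measure and the normalized solution are unique, or the Mather set is a union of periodic orbits. These may be infinitely many and arbitrarily degenerate. In the periodic case we show that \eqref{intro:eq:green} and the selection rule hold outside one configuration. It consists of finitely many hyperbolic orbits $\gamma_1,\dots,\gamma_m$ joined into a cycle by orbits of the Aubry set. Let $\lambda_j>0$ be the Lyapunov exponent of $\gamma_j$, and let $\mu_{\gamma_j}$ be its invariant probability. For such a cycle,
\begin{equation}\label{intro:eq:cycle}
\lim_{N\to\infty}\EN=\min\big\{\Gamma^+(\mu_{\gamma_1}),\dots,\Gamma^+(\mu_{\gamma_m}),\Gamma_\circ\big\},
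\end{equation}
where
\begin{equation}\label{intro:eq:circ}
\Gamma_\circ\triangleq\sum_{j=1}^m\beta_j\Big[\Big(\frac12+\frac1{n_j}\Big)\Gamma^+(\mu_{\gamma_j})+\Big(\frac12-\frac1{n_j}\Big)\Gamma^-(\mu_{\gamma_j})\Big],\qquad
\beta_j\triangleq\frac{\lambda_j^{-1}}{\sum_i\lambda_i^{-1}}.
\end{equation}
Here $n_j\in\{2,4,\dots,\infty\}$ measures the contact, along the Aubry set, between the unstable manifold of $\gamma_j$ and the stable manifold of $\gamma_{j+1}$. It equals $2$ for transversal intersections and $\infty$ for a separatrix. If $\Gamma_\circ$ is the only minimal entry in \eqref{intro:eq:cycle}, then $\mu_N\to\sum_j\beta_j\mu_{\gamma_j}$. Thus the selected measure need not be ergodic. Examples show that neither this measure nor the first order error is determined by $L$ near the Mather set.

Formula \eqref{intro:eq:circ} has the following informal meaning. A chain travelling around the cycle spends the time $\lambda_j^{-1}\ln N$ near $\gamma_j$. While its fluctuations are damped, it pays $h\Gamma^+$ per unit time. During the last fraction $\frac12-\frac1{n_j}$ of this time it may let them grow, and then it pays only $h\Gamma^-$. They reach the size $h^{1/n_j}$, and because of the tangency such a deviation costs only $O(h)$.

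We do not resolve ties between minimizers. Outside the assumptions of Theorem~\ref{green:th}, we prove only the two bounds on $\EN$ for $d\ge3$ and, when $d=2$, for zero rotation vectors and for nonperiodic Mather sets.

\paragraph{Literature overview.}
For weak KAM and Aubry--Mather theory we refer to \cite{Fathi,CIbook}. Green bundles of Tonelli Hamiltonians were constructed in \cite{CI}. Arnaud~\cite{Arnaud} related them to Lyapunov exponents and to second derivatives of weak KAM solutions, and we use both ideas. Regularization of subsolutions by Lax--Oleinik operators is due to Bernard~\cite{Bernard}.

Selection by noise has mostly been studied for vanishing viscosity. The criteria of Jauslin, Kreiss and Moser~\cite{JKM}, Bessi~\cite{Bessi}, and Anantharaman, Iturriaga, Padilla and S\'anchez-Morgado~\cite{AIPS} compare finitely many hyperbolic orbits through the Hessians of their stable manifolds. The functional $\Gamma^+$ is the lattice analogue of their quantity. Anantharaman~\cite{Anantharaman} obtained a variational principle involving entropy for mechanical systems, under nondegeneracy hypotheses. A first order estimate for the viscous effective Hamiltonian is proved in \cite{TuZhang}. Recent results for mechanical Hamiltonians can be found in \cite{MNT}.

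For numerical schemes, the closest work is that of Soga~\cite{SogaSel}. He found a selection criterion for the Lax--Friedrichs scheme in one space dimension with periodic forcing, again for hyperbolic periodic orbits. Convergence of discrete weak KAM objects in several dimensions is studied in \cite{SogaWalk,Averboukh,CM1,CM2}. Logarithmic passage times near saddles are familiar from uncontrolled noisy heteroclinic cycles \cite{StoneHolmes,Bakhtin}. We do not know of a counterpart of \eqref{intro:eq:cycle}, for either numerical schemes or vanishing viscosity.

\paragraph{Organization of the paper.}
Section~\ref{sect:prel} collects the facts we need from weak KAM theory. Section~\ref{sect:chain} recalls the lattice problem and gives two estimates for the chain. The general bounds are proved in Section~\ref{sect:bounds}, and \eqref{intro:eq:green} in Section~\ref{sect:green}. Section~\ref{sect:two} treats the two-dimensional torus. Section~\ref{sect:ex} contains examples.

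\section{Preliminaries}\label{sect:prel}
\subsection{General notation and assumptions}
The Lagrangian $L:\td\times\rd\to\mathbb R$ satisfies the following conditions:
\begin{enumerate}[label=(L\arabic*)]
\item $L$ is of class $C^\infty$;
\item $L_{vv}$ is positive definite;
\item $L(x,v)/|v|\to\infty$ as $|v|\to\infty$, uniformly in $x$.
\end{enumerate}
The Hamiltonian is $H(x,p)\triangleq\max_v[p\cdot v-L(x,v)]$. Adding a constant to $L$ does not change $\EN$, so we assume that $\bar H=0$. We write $\ell\triangleq\ln N$. The letters $c$ and $C$ denote positive constants independent of $N$.

\subsection{Aubry set and Mather measures}
Let $A_t(x,y)$ be the least action of a curve going from $x$ to $y$ in time $t$, and let $A_\infty\triangleq\liminf_{t\to\infty}A_t$. A \emph{subsolution} is a Lipschitz function $w$ with $H(x,-\nabla w)\le0$ a.e. Equivalently, $w(x)-w(y)\le A_t(x,y)$ for all $x,y,t$. A curve from $x$ to $y$ is \emph{calibrated} by $w$ if its action equals $w(x)-w(y)$. Minima and convex combinations of two subsolutions are subsolutions. By a \emph{solution} we mean a viscosity solution of \eqref{intro:eq:KAM}.

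The Aubry set is $\Au\triangleq\{x:A_\infty(x,x)=0\}$. A Mather measure is a probability of zero action on $\td\times\rd$ such that $\int\nabla f\cdot v\,d\mu=0$ for all $f\in C^1(\td)$. We use the following standard facts \cite{Fathi,FS,CIbook}.
\begin{enumerate}[label=(W\arabic*)]
\item\label{W1} Through each $z\in\Au$ there passes an extremal $t\mapsto z^t\in\Au$, $t\in\mathbb R$, calibrated by all subsolutions. Its velocity $b(z)$ at $z=z^0$ is continuous in $z$. Every subsolution is differentiable at $z$, with $-\nabla w(z)=L_v(z,b(z))$ and $H(z,-\nabla w(z))=0$. Calibrated curves are extremals of zero energy, and a calibrated curve that meets $\Au$ is a piece of an orbit $z^t$. Some $C^1$ subsolution satisfies $H(x,-\nabla w)<0$ outside $\Au$.
\item\label{W2} The flow $z\mapsto z^t$ on $\Au$ is chain recurrent. The Mather measures are the images of its invariant probabilities under $z\mapsto(z,b(z))$. We identify them with these probabilities. The Mather set $\Ma\subset\Au$ is the closure of the union of their supports.
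\item\label{W3} For each $x_0$, the function $u^+\triangleq A_\infty(\cdot,x_0)$ is a solution and $u^-\triangleq-A_\infty(x_0,\cdot)$ is a subsolution. Every point is the beginning of a ray calibrated by $u^+$ and the end of a ray calibrated by $u^-$. If $x_0\in\Au$, then $u^+\ge u^-$, and $\{u^+=u^-\}$ is the \emph{static class} of $x_0$. The static classes partition $\Au$ into compact invariant sets. The difference of two subsolutions is constant on each class.
\item\label{W4} Every solution satisfies $u(x)=\min_{z\in\Au}[A_\infty(x,z)+u(z)]$.
\end{enumerate}
In particular, if there is only one static class, then the solution is unique up to a constant.

\subsection{Green bundles}\label{sect:prel:green}
For $z\in\Au$ and $t>0$, the action $A_t(x,y)$ is smooth in all its variables near $(t,z,z^t)$. Put
\[G_t^+(z)\triangleq D^2_xA_t(x,z^t)\big|_{x=z},\qquad G_t^-(z)\triangleq-D^2_xA_t(z^{-t},x)\big|_{x=z}.\]
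These matrices are continuous in $z$. As $t$ grows, $G_t^+$ strictly decreases and $G_t^-$ strictly increases, while $G_t^-<G_t^+$. Their limits are denoted by $G^\pm$. The planes $\{(\xi,-G^\pm\xi):\xi\in\rd\}$ are the Green bundles. They are invariant under the linearized Hamiltonian flow. For an ergodic Mather measure, the rank of $G^+-G^-$ equals almost everywhere the number of positive Lyapunov exponents \cite{CI,Arnaud}. We set
\[g_t^\pm\triangleq\frac12\sum_i|b_i|(G_t^\pm)_{ii},\qquad g^\pm\triangleq\frac12\sum_i|b_i|G^\pm_{ii},\]
so that $\Gamma^\pm(\mu)=\int g^\pm d\mu$. For every subsolution $w$ and every $z\in\Au$,
\begin{equation}\label{prel:eq:sandwich}
w(z^{-t})-A_t(z^{-t},x)\le w(x)\le w(z^t)+A_t(x,z^t),
\end{equation}
with equalities at $x=z$.

A nonconstant periodic orbit $\gamma\subset\Au$ is called \emph{hyperbolic} if it is hyperbolic within its energy level. Its local stable and unstable manifolds are smooth, Lagrangian and tangent to the Green bundles \cite{CI}. Since $\gamma$ has zero action, they are the graphs of $-\nabla S^+$ and $-\nabla S^-$ respectively, for some smooth functions $S^\pm$ defined near $\gamma$. Thus
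\[H(x,-\nabla S^\pm)=0,\qquad D^2S^\pm=G^\pm\ \text{ on }\gamma.\]
We normalize them so that $S^+=S^-$ on $\gamma$, and put $b^\pm\triangleq H_p(x,-\nabla S^\pm)$. The orbit $\gamma$ is attracting for $b^+$ and repelling for $b^-$. The action of a trajectory of $b^\pm$ equals the decrease of $S^\pm$ along it.

\section{Controlled Markov chain on the lattice}\label{sect:chain}
\subsection{Weak KAM equation and Mather measures}
A probability $\nu$ on $\Lambda_N\times\rd$ of finite action is \emph{holonomic} if $\int Q_vf\,d\nu=0$ for all $f:\Lambda_N\to\mathbb R$. A \emph{lattice Mather measure} minimizes $\int L\,d\nu$ among such probabilities.

\begin{proposition}[\cite{Averboukh}, Sections 6--8]\label{chain:prop}
Equation \eqref{intro:eq:lattice} has a solution, the number $\HN$ is unique, and $\HN\to\bar H$. The Lipschitz constants of the solutions $\varphi_N$ and the minimizers $v$ in \eqref{intro:eq:lattice} are bounded uniformly in $N$. If $\varphi_N(0)=0$, then every subsequence of $\{\varphi_N\}$ has a further subsequence converging uniformly to a solution of \eqref{intro:eq:KAM}. Lattice Mather measures exist, and their action equals $-\HN$.
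\end{proposition}

From now on $\varphi_N$ is any solution with $\varphi_N(0)=0$, and $\mu_N$ is any lattice Mather measure. For a function $f$, put
\[\Theta_N[f](x,v)\triangleq N\big(L(x,v)+Q_vf(x)\big).\]
Since $\bar H=0$, we have
\begin{equation}\label{chain:eq:basic}
\min_v\Theta_N[\varphi_N](x,v)=\EN,\qquad\int\Theta_N[f]\,d\mu_N=\EN\quad\text{for every }f.
\end{equation}
Hence $\mu_N$ is concentrated on the minimizers in \eqref{intro:eq:lattice}. The sequence $\{\mu_N\}$ is therefore precompact, and its accumulation points are Mather measures. All velocities below lie in a fixed ball.

If $f$ is smooth within distance $h$ of $x$, then
\begin{equation}\label{chain:eq:taylor}
\Theta_N[f]=N(L+\nabla f\cdot v)+\frac12\sum_i|v_i|\,\partial_{ii}f+O\big(h\sup|D^3f|\big),
\end{equation}
the supremum being taken over that neighborhood. Moreover, for bounded $q$ and $v$,
\begin{equation}\label{chain:eq:fenchel}
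L(x,v)+q\cdot v\ge-H(x,-q)+c\,|v-H_p(x,-q)|^2,
\end{equation}
with equality at $v=H_p(x,-q)$.

\begin{definition}
A sequence of functions $\Psi_N(x,v)$ \emph{dominates} a bounded Borel function $g$ on $\Ma$ if $\Psi_N\ge-C$ and $\liminf\Psi_N(x_N,v_N)\ge g(z)$ whenever $(x_N,v_N)\to(z,b(z))$ with $z\in\Ma$.
\end{definition}

In this case, Skorokhod's representation and Fatou's lemma give
\begin{equation}\label{chain:eq:fatou}
\liminf\int\Psi_N\,d\nu_N\ge\int g\,d\mu\qquad\text{whenever }\nu_N\to\mu\in\MM.
\end{equation}

\subsection{Regularized subsolutions and fluctuations of the chain}
For $\tau>0$, put $R_\tau w(x)\triangleq\max_y[w(y)-A_\tau(y,x)]$. If $w$ is a subsolution, then $R_\tau w$ is a semiconvex subsolution \cite{Fathi,Bernard}. Clearly $R_\tau w\le w$, with equality at the end of every curve of duration $\tau$ calibrated by $w$. In particular, $R_\tau w=w$ on $\Au$, and $R_\tau u^-=u^-$.

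\begin{lemma}\label{chain:lm:reg}
Let $w$ be a subsolution, and let $q(x)$ be a subgradient of $R_\tau w$ at $x$. Then
\begin{equation}\label{chain:eq:coercive}
\Theta_N[R_\tau w](x,v)\ge cN|v-H_p(x,-q(x))|^2-C,
\end{equation}
and $\Theta_N[R_\tau w]$ dominates $g_\tau^-$.
\end{lemma}
\begin{proof}
A subgradient is a convex combination of limits of gradients, so $H(x,-q(x))\le0$. Semiconvexity gives $Q_vR_\tau w\ge q\cdot v-Ch$. Thus \eqref{chain:eq:coercive} follows from \eqref{chain:eq:fenchel}.

Let $(x_N,v_N)\to(z,b(z))$ with $z\in\Ma$, and let $y_N$ be a maximizer in the definition of $R_\tau w(x_N)$. By \ref{W1}, the only maximizer for $z$ is $z^{-\tau}$, so $y_N\to z^{-\tau}$. The function $f_N\triangleq w(y_N)-A_\tau(y_N,\cdot)$ touches $R_\tau w$ from below at $x_N$. Hence $\nabla f_N(x_N)$ is a subgradient, and $\Theta_N[R_\tau w]\ge\Theta_N[f_N]$ at $x_N$. The functions $f_N$ are uniformly smooth near $z$, and $D^2f_N(x_N)\to G^-_\tau(z)$. It remains to apply \eqref{chain:eq:taylor} and \eqref{chain:eq:fenchel}.
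\end{proof}

\begin{lemma}\label{chain:lm:conf}
Let $X_t$ be the chain driven by a bounded feedback $v$, and let $T$ be a stopping time with $\E T\le C\ell$. Let $W(t,x)\ge0$ be smooth, and let $0<k(x)\le C$. Suppose that at the states visited before $T$,
\[\partial_tW+v\cdot\nabla W\le-ckW,\qquad|\nabla W|^2\le CkW,\qquad W\le C,\]
and that $|D^2W|\le Ck$ within distance $h$ of these states. Then, for some $\eta>0$ independent of $N$, the variable $\Xi\triangleq N\sup_{t\le T}\big(W(t,X_t)-W(0,X_0)\big)$ satisfies
\[\mathbb P(\Xi>s)\le C\ell e^{-\eta s},\qquad s\ge0.\]
In particular, $\E\,\Xi^p=o(\ell)$ for every fixed $p$.
\end{lemma}
\begin{proof}
A jump in the direction $e$ changes $NW$ by $\nabla W\cdot e+O(kh)$. Since $e^s-1\le s+s^2$ for $|s|\le1$, for small $\eta$ we obtain
\[(\partial_t+Q_v)e^{\eta NW}\le\eta Ne^{\eta NW}(-ckW+Ckh+C\eta kW)\le\eta ke^{\eta NW}\Big(C-\frac c2NW\Big)\le C.\]
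Apply Dynkin's formula up to $T$ or the first time when $W>W(0,X_0)+hs$, whichever comes first. This gives $e^{\eta s}\,\mathbb P(\Xi>s)\le1+C\,\E T$. Consequently, $\E\,\Xi^p=O((\ln\ell)^p)$.
\end{proof}

\section{Bounds for the first order error}\label{sect:bounds}
This section compares $\EN$ with the two Green bundles in any dimension.

\begin{theorem}\label{bounds:th}
Under (L1)--(L3),
\[\inf_{\MM}\Gamma^-\le\liminf_{N\to\infty}\EN\le\limsup_{N\to\infty}\EN\le\inf_{\MM}\Gamma^+.\]
In particular, $|\bar H-\HN|\le C/N$.
\end{theorem}
\begin{proof}
Take a subsequence that realizes the lower limit and along which $\mu_N\to\mu$. By \eqref{chain:eq:basic}, \eqref{chain:eq:fatou} and Lemma~\ref{chain:lm:reg}, the lower limit is at least $\int g_\tau^-d\mu$. Letting $\tau\to\infty$ gives the first inequality.

Now take a subsequence that realizes the upper limit and along which $\varphi_N\to u$. Fix $\mu\in\MM$ and $\tau>0$. For $z\in\Au$ and $t\in[\tau,\tau+1]$, set
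\[M_N(t,z)\triangleq\max_{x\in\Lambda_N}\big[\varphi_N(x)-A_t(x,z)\big]-u(z).\]
The inequality $A_{\tau+1}(x,z^1)\le A_\tau(x,z)+u(z)-u(z^1)$ shows that $M_N(\tau+1,z^1)\ge M_N(\tau,z)$. As $\mu$ is invariant,
\begin{equation}\label{bounds:eq:mono}
\int\big[M_N(\tau+1,z)-M_N(\tau,z)\big]\,\mu(dz)\ge0.
\end{equation}

By \ref{W1}, the function $u-A_t(\cdot,z)$ attains its maximum only at $z^{-t}$. By compactness, the maximizers $x_N$ in the definition of $M_N$ tend to $z^{-t}$ uniformly in $(t,z)$. Put $f\triangleq A_t(\cdot,z)$ and $v\triangleq H_p(x_N,-\nabla f(x_N))$. Since $Q_v\varphi_N\le Q_vf$ at $x_N$, relations \eqref{chain:eq:basic} and \eqref{chain:eq:taylor} give
\[\EN\le\Theta_N[f](x_N,v)=-NH(x_N,-\nabla f(x_N))+g_t^+(z^{-t})+o(1),\]
uniformly in $(t,z)$. Further, $\partial_tA_t=-H(x,-\nabla_xA_t)$ wherever $A_t$ is smooth. The function $M_N$ is Lipschitz in $t$, so for a.e.\ $t$,
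\[N\partial_tM_N(t,z)=NH(x_N,-\nabla f(x_N))\le g_\tau^+(z^{-t})-\EN+o(1).\]
Integrating in $t$ and $z$ and using \eqref{bounds:eq:mono}, we get $\EN\le\int g_\tau^+d\mu+o(1)$. Let $N\to\infty$ and then $\tau\to\infty$.
\end{proof}

\section{Selection by the stable Green bundle}\label{sect:green}
We say that a periodic orbit is \emph{isolated in} $\Au$ if it is relatively open in $\Au$. Let $\Ma_*$ denote the closure of the union of the supports of the measures minimizing $\Gamma^+$ over $\MM$.

\begin{theorem}\label{green:th}
Assume that each ergodic Mather measure has only zero Lyapunov exponents, or is carried by a rest point, or is carried by a hyperbolic periodic orbit isolated in $\Au$. Then:
\begin{enumerate}
\item $\Gamma^+$ attains its minimum over $\MM$, and $\EN\to\min_{\MM}\Gamma^+$;
\item every accumulation point of $\{\mu_N\}$ minimizes $\Gamma^+$;
\item every accumulation point $u$ of $\{\varphi_N\}$ satisfies $u(x)=\min_{z\in\Ma_*}[A_\infty(x,z)+u(z)]$.
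\end{enumerate}
In particular, if the minimizer $\mu_*$ is unique and $z_*$ lies in its support, then
\[\mu_N\to\mu_*,\qquad\varphi_N\to A_\infty(\cdot,z_*)-A_\infty(0,z_*)\quad\text{uniformly}.\]
\end{theorem}

We begin by improving the lower bound at isolated hyperbolic orbits. There are at most countably many of them, and we enumerate them. For $\tau\in\mathbb N$, let $\hat g_\tau$ equal $g^+$ on the first $\tau$ of these orbits and $g_\tau^-$ on the rest of $\Ma$. The functions $\hat g_\tau$ are continuous and increase with $\tau$.

\begin{lemma}\label{green:lm}
For each subsolution $w$ and each $\tau\in\mathbb N$, there is a subsolution $w_\tau$ such that $|w_\tau-w|\le1/\tau$ on $\Au$ and $\Theta_N[w_\tau]$ dominates $\hat g_\tau$. Moreover, a hyperbolic orbit isolated in $\Au$ is a static class.
\end{lemma}
\begin{proof}
A convex combination of $w$ with the strict subsolution from \ref{W1} gives a subsolution $w'$ that is arbitrarily close to $w$ and strict outside $\Au$. Let $\gamma$ be a hyperbolic orbit isolated in $\Au$. Let $U$ be a small closed neighborhood of $\gamma$, and normalize $S^+=w'$ on $\gamma$. Along the trajectories of $b^+$ other than $\gamma$, the function $S^+-w'$ strictly decreases and tends to zero. Hence it is positive on $U\setminus\gamma$.

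For $0<\delta<\min_{\partial U}(S^+-w')$, replace $w'$ in $U$ by $\min\{w',S^+-\delta\}$. The result is a subsolution equal to $S^+-\delta$ near $\gamma$. It differs from $w'$ on $\gamma$ and nowhere else on $\Au$, so $\gamma$ is a static class by \ref{W3}.

Make this change, with small $\delta$, at the first $\tau$ orbits. Then apply $R_\tau$, and call the result $w_\tau$. Near each of these orbits $w_\tau=S^+-\delta$, since every point close enough to $\gamma$ is the end of a calibrated trajectory of $b^+$ of duration $\tau$. There the domination follows from \eqref{chain:eq:taylor} and \eqref{chain:eq:fenchel}. Elsewhere it follows from Lemma~\ref{chain:lm:reg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{green:th}]
We have $g^+=g^-$ at rest points, and also almost everywhere for a measure with zero exponents. By the ergodic decomposition, $\int\hat g_\tau\,d\mu\uparrow\Gamma^+(\mu)$ for every $\mu\in\MM$. If $\mu_N\to\mu$ along a subsequence, then \eqref{chain:eq:basic}, \eqref{chain:eq:fatou} and Lemma~\ref{green:lm} give $\liminf\EN\ge\Gamma^+(\mu)$ along it. Together with Theorem~\ref{bounds:th}, this proves the first two statements.

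Let $\varphi_N\to u$ along a subsequence. Fix $x\in\td$, and apply Lemma~\ref{green:lm} to $w\triangleq-A_\infty(x,\cdot)$. Put $f_N\triangleq\varphi_N-w_\tau$. Start the chain at a minimum point of $f_N$, and drive it by a feedback attaining the minimum in \eqref{intro:eq:lattice}. With $V_s$ denoting the control, Dynkin's formula gives
\begin{equation}\label{green:eq:dynkin}
0\le N\,\E\big[f_N(X_t)-\min f_N\big]=t\EN-\E\int_0^t\Theta_N[w_\tau](X_s,V_s)\,ds\le Ct.
\end{equation}

Let $\nu_N$ be the average over $s\in[0,\sqrt N]$ of the law of $(X_s,V_s)$. Then $|\int Q_vf\,d\nu_N|\le2N^{-1/2}\max|f|$ for every $f$. Using this for smooth $f$ and for $f=\varphi_N$, we see that any accumulation point $\nu^\tau$ of $\{\nu_N\}$ is a Mather measure. The right inequality in \eqref{green:eq:dynkin} shows that $u-w_\tau$ equals its minimum on the support of $\nu^\tau$. The left inequality and \eqref{chain:eq:fatou} show that $\int\hat g_\tau\,d\nu^\tau\le\min_{\MM}\Gamma^+$.

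Let $\nu$ be an accumulation point of $\nu^\tau$ as $\tau\to\infty$. Since the functions $\hat g_\tau$ are continuous and increasing in $\tau$, the measure $\nu$ minimizes $\Gamma^+$. On its support, $u-w$ equals $\min_{\Au}(u-w)$, which is $u(x)$ by \ref{W4}. This proves the third statement.

Finally, a unique minimizer is ergodic, so its support lies in one static class. On this class the function $A_\infty(x,\cdot)+u$ is constant by \ref{W3}.
\end{proof}

\section{Selection on the two-dimensional torus}\label{sect:two}
\subsection{Structure of the Aubry set and the main theorem}
In this section $d=2$, and we add the following condition:
\begin{enumerate}[label=(L\arabic*),start=4]
\item $\int v\,d\mu\ne0$ for every $\mu\in\MM$.
\end{enumerate}
It means that $\bar H$ exceeds the least of the effective Hamiltonians of $L-p\cdot v$, $p\in\mathbb R^2$. The flow on the zero energy level is then a reparametrized Finsler geodesic flow \cite{CIPP}. The classical description of minimizers on $\mathbb T^2$ \cite{Bangert,Carneiro,Schroder} leaves two possibilities. Either there is a single Mather measure, which is not periodic, or $\Ma$ is a union of periodic orbits. In the second case the orbits are disjoint simple closed curves in the same primitive homology class.

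Let $\gamma\subset\Ma$ be a hyperbolic orbit with period $P$ and Lyapunov exponent $\lambda>0$. Near $\gamma$ there are smooth coordinates $\vartheta\in\mathbb R/P\mathbb Z$ and $y\in\mathbb R$ such that
\[\gamma=\{y=0\},\qquad b^-\cdot\nabla\vartheta=1,\qquad b^-\cdot\nabla y=\lambda y.\]
To obtain them, linearize the time $P$ map on the strong unstable curve of a point of $\gamma$ \cite{Sternberg}, and transport this coordinate by the flow. There are similar coordinates $(\tilde\vartheta,\tilde y)$ for $b^+$, with $b^+\cdot\nabla\tilde y=-\lambda\tilde y$. We regard functions on $\gamma$ as functions of $\vartheta$ or of $\tilde\vartheta$.

We shall repeatedly use the expansion
\begin{equation}\label{two:eq:H}
H(x,-\nabla S^--q)=-b^-\cdot q+\tfrac12H_{pp}q\cdot q+O(|q|^3).
\end{equation}
Since $G^+-G^-$ has rank one on $\gamma$, we have $S^+-S^-=k_0(\vartheta)y^2+O(|y|^3)$ with $k_0>0$. Let $a(\vartheta)\triangleq2H_{pp}\nabla y\cdot\nabla y>0$, evaluated on $\gamma$. Taking $q=\nabla(S^+-S^-)$ in \eqref{two:eq:H} and recalling that $D^2S^\pm=G^\pm$, we find on $\gamma$
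\begin{equation}\label{two:eq:riccati}
k_0'+2\lambda k_0=ak_0^2,\qquad g^+-g^-=k_0\sum_i|b_i|(\partial_iy)^2.
\end{equation}

\begin{lemma}\label{two:lm:structure}
Let $\Ma$ be a union of periodic orbits, one of which is hyperbolic and not isolated in $\Au$. Fix $x_0$ on this orbit, define $u^\pm$ as in \ref{W3}, and put $B\triangleq u^+-u^-$.
\begin{enumerate}
\item The set $\Au=\{B=0\}$ is a single static class.
\item Every hyperbolic orbit $\gamma\subset\Ma$ is isolated in $\Ma$, and points of $\Au$ accumulate to it from both sides. Normalize $S^\pm=u^+$ on $\gamma$. Then, near $\gamma$, we have $u^+=S^+$ on one side, called \emph{incoming}, and $u^-=S^-$ on the other, called \emph{outgoing}.
\item Suppose that all orbits in $\Ma$ are hyperbolic. Then they can be listed cyclically as $\gamma_1,\dots,\gamma_m$, so that each component of $\mathbb T^2\setminus\Ma$ is an annulus $U_j$ joining the outgoing side of $\gamma_j$ to the incoming side of $\gamma_{j+1}$. Every orbit in $\Au\cap U_j$ goes from $\gamma_j$ to $\gamma_{j+1}$. Near each of its points $u^\pm$ are smooth, and the order of the zero of $B$ is constant along it.
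\end{enumerate}
\end{lemma}
\begin{proof}
We first prove the second statement, up to additive constants, for any hyperbolic orbit $\gamma$ that is not isolated in $\Au$. A semi-orbit of $\Au$ that stays near $\gamma$ lies on the local stable or unstable manifold. If no backward semi-orbit outside $\gamma$ stayed near $\gamma$, then $\gamma$ would be asymptotically stable for the flow on $\Au$. Nearby points of $\Au\setminus\gamma$ would then not be chain recurrent, contrary to \ref{W2}. The same argument applies in reversed time. Hence $\Au\setminus\gamma$ contains a trajectory of $b^+$ spiralling into $\gamma$ and a trajectory of $b^-$ spiralling out of it. If they were on the same side, they would intersect. This is impossible by \ref{W1}, because $b^+\ne b^-$ off $\gamma$. Call their sides incoming and outgoing respectively.

By \ref{W1} and compactness, a ray calibrated by $u^+$ has velocity close to that of $\gamma$ as long as it is close to $\gamma$. There it is a graph over $\vartheta$. Such a ray cannot cross $\gamma$ or the incoming spiral. So, if it starts near $\gamma$ on the incoming side, it stays between them and converges to $\gamma$. It is therefore a trajectory of $b^+$, and $u^+-S^+$ is constant along it. This shows that $u^+-S^+$ is constant on the incoming side. The argument for $u^-$ is symmetric. Points of $\Au\setminus\gamma$ near $\gamma$ follow $b^+$ or $b^-$, so they are not periodic.

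Choose the sign of $y$ so that $y>0$ on the outgoing side. Let $\chi(y)$ be smooth and nondecreasing, equal to $0$ near $y=0$ and to $1$ beyond some small positive value of $y$. By \eqref{two:eq:H}, for small $\varepsilon_0>0$,
\begin{equation}\label{two:eq:step}
H\big(x,-\nabla(S^-+\varepsilon_0\chi)\big)=-\varepsilon_0\lambda y\chi'+O(\varepsilon_0^2\chi'^2)\le-\tfrac12\varepsilon_0\lambda y\chi'.
\end{equation}
Let $\gamma$ be the orbit through $x_0$, and suppose that $B>0$ on another orbit $\gamma'\subset\Ma$. Take $\varepsilon_0<B|_{\gamma'}$. The two orbits cut the torus into two annuli. Put $w\triangleq u^-+\varepsilon_0\chi$ on the annulus adjacent to the outgoing side of $\gamma$, with $\chi$ extended by $1$. Put $w\triangleq\min\{u^+,u^-+\varepsilon_0\}$ on the other annulus. This function is continuous and is a subsolution. By \eqref{two:eq:step} it is strict at some points of the outgoing spiral, which contradicts \ref{W1}.

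Thus $B=0$ on $\Ma$. Every static class meets $\Ma$, so the first statement follows. By Lemma~\ref{green:lm}, no hyperbolic orbit is isolated in $\Au$. This completes the proof of the second statement.

If all orbits in $\Ma$ are hyperbolic, they are finitely many, being isolated. The forward orbit of $z\in\Au\setminus\Ma$ accumulates to one of them. It cannot do so from the outgoing side: its whole past would then follow $b^-$, and $y$ would increase along it. So it converges from the incoming side. Likewise, its backward orbit converges from an outgoing side. Every annulus meets $\Au$, which gives the cyclic order.

Choose $t$ so that $z^t$ lies in the region where $u^+=S^+$. For $x$ near $z$, we have $u^+(x)=\min_{x'}[A_t(x,x')+S^+(x')]$, where $x'$ ranges over a neighborhood of $z^t$. At $x=z$ this minimum is nondegenerate, since \eqref{prel:eq:sandwich} gives $D^2S^+(z^t)\ge G^-_{t+1}(z^t)>G_t^-(z^t)$. So $u^+$ is smooth near $z$, and similarly for $u^-$. The graphs of $-\nabla u^\pm$ are locally invariant under the Hamiltonian flow. Hence their order of contact, and with it the order of the zero of $B$, is constant along the orbit.
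\end{proof}

\begin{definition}
The Lagrangian has a \emph{hyperbolic cycle} if $\Ma$ is a union of hyperbolic periodic orbits and $\Au\ne\Ma$.
\end{definition}

In this case an orbit of $\Au\setminus\Ma$ accumulates to $\Ma$, so Lemma~\ref{two:lm:structure} applies. We define $n_j\in\{2,4,\dots,\infty\}$ as the largest order of a zero of $B$ in $U_j$. It is attained, because the order is upper semicontinuous and all orbits in $\Au\cap U_j$ meet a fixed circle $\{y=\mathrm{const}\}$. If $n_j<\infty$, these orbits are finitely many. Put
\[\Gamma_j^\pm\triangleq\Gamma^\pm(\mu_{\gamma_j}),\qquad\alpha_j\triangleq\frac12-\frac1{n_j},\qquad\mu_\circ\triangleq\sum_j\beta_j\mu_{\gamma_j},\]
with $\beta_j$ as in \eqref{intro:eq:circ}. Thus $\Gamma_\circ=\sum_j\beta_j[(1-\alpha_j)\Gamma_j^++\alpha_j\Gamma_j^-]$.

\begin{theorem}\label{two:th}
Let $d=2$, and let (L1)--(L4) hold.
\begin{enumerate}
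\item If $\Ma$ is not a union of periodic orbits, then the Mather measure and the normalized solution are unique, and $\mu_N$, $\varphi_N$ converge to them.
\item If $\Ma$ is a union of periodic orbits and there is no hyperbolic cycle, then all conclusions of Theorem~\ref{green:th} hold.
\item If there is a hyperbolic cycle, then $\varphi_N$ converges to the unique normalized solution, and
\[\lim_{N\to\infty}\EN=\min\{\Gamma_1^+,\dots,\Gamma_m^+,\Gamma_\circ\}.\]
Every accumulation point of $\{\mu_N\}$ is a convex combination of those of the measures $\mu_{\gamma_1},\dots,\mu_{\gamma_m},\mu_\circ$ whose entries attain this minimum.
\end{enumerate}
\end{theorem}

The proof takes three more lemmas. The first describes how $\mu_N$ is spread near a hyperbolic orbit. The other two give matching lower and upper bounds. We always take $y>0$ on the outgoing side and $\tilde y>0$ on the incoming side.

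\subsection{Distribution of mass near a hyperbolic orbit}
\begin{lemma}\label{two:lm:flux}
Under the assumptions of Lemma~\ref{two:lm:structure}, let $\mu_N\to\mu$ along a subsequence. Along a further subsequence, there is a number $\kappa\ge0$ such that the following holds for every hyperbolic orbit $\gamma\subset\Ma$.
\begin{enumerate}
\item Let $g(\vartheta)\ge0$ be Lipschitz, with mean value $\bar g$. Let $r_N\to0$, $r_N/\sqrt h\to\infty$ and $\ell^{-1}\ln(1/r_N)\to\alpha$. Then, for all small $\rho'>0$,
\[\int_{\{r_N\le y\le\rho'\}}g(\vartheta)\,d\mu_N\to\frac{\alpha\kappa\bar g}{\lambda}.\]
\item $\mu(\gamma)\ge\kappa/\lambda$.
\item There are $r_N\in[h^{1/2}\ell^{1/4},h^{1/2}\ell^{1/2}]$ such that $\int_{\{r_N/2\le y\le3r_N\}}y^2\,d\mu_N=o(h)$.
\end{enumerate}
If $\Ma$ contains a nonhyperbolic orbit, then $\kappa=0$.
\end{lemma}
\begin{proof}
Integrate \eqref{chain:eq:coercive} for $w=u^-$ and for $w=u^+$, with $\tau=1$. Near $\gamma$ we have $R_1u^-=S^-$ on the outgoing side and $R_1u^+=S^+$ on the incoming side. Since $\EN$ is bounded, for a small $\rho_0$ we obtain
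\begin{equation}\label{two:eq:apriori}
\int_{\{0<y<\rho_0\}}|v-b^-|^2d\mu_N+\int_{\{0<\tilde y<\rho_0\}}|v-b^+|^2d\mu_N\le Ch.
\end{equation}

Let $\omega\in\mathbb Z^2$ be the covector that counts the crossings of $\gamma$ in the direction of increasing $y$, and put $J_N\triangleq\int\omega\cdot v\,d\mu_N$. All orbits in $\Ma$ are homologous, so $|J_N|$ does not depend on the orbit. Let $f$ be a function defined near $\gamma$ that vanishes for $y\le0$ and equals a constant $f_\infty$ beyond some small positive value of $y$. Extend $Q_vf$ by zero to the torus. Then
\begin{equation}\label{two:eq:flux}
\int Q_vf\,d\mu_N=f_\infty J_N.
\end{equation}
Indeed, a primitive of $df$ on $\mathbb R^2$ differs from $f_\infty\,\omega\cdot x$ by a periodic function, and $\mu_N$ is holonomic.

In the first statement we may assume that $\bar g>0$. Let $\xi(\vartheta)$ be a periodic function with $\lambda+\xi'=\lambda g/\bar g$, and take $f=F(\ln y+\xi(\vartheta))$. We choose $F$ with $0\le F'\le1$ and $|F''|\le C$, so that $F'(\ln y+\xi)$ is supported in $\{r_N/C\le y\le C\rho'\}$ and $f_\infty=\ln(1/r_N)+O(1)$. We can arrange that $F'(\ln y+\xi)$ lies above the indicator of $\{r_N\le y\le\rho'\}$, or that it lies below it. As $|\nabla f|\le C/r_N$ and $|D^2f|\le C/r_N^2$, relations \eqref{two:eq:apriori} and \eqref{two:eq:flux} give
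\[\frac\lambda{\bar g}\int F'(\ln y+\xi)\,g\,d\mu_N=J_N\big(\ln(1/r_N)+O(1)\big)+O\big(\sqrt h/r_N\big).\]
The choice $g=1$, $r_N=h^{1/4}$ shows that $J_N\ell$ is bounded and has only nonnegative accumulation points. Pass to a subsequence with $|J_N|\ell\to\kappa$. Then $J_N\ell\to\kappa$ for every hyperbolic orbit, and the first statement follows.

The same argument applies to the incoming side, where both the drift and the crossing direction change sign. With $g=1$ and $\alpha=1/2$, we see that every neighborhood of $\gamma$ carries asymptotically at least the mass $\kappa/\lambda$. This is the second statement.

For the third, put $r\triangleq\sqrt{h\ell}$ and $f\triangleq r^2F(y/r)$, where $F'(t)=\max\{t,0\}\chi(t)^2$. Here $\chi$ is a smooth cutoff equal to $1$ for $t\le1$ and to $0$ for $t\ge2$. The second derivatives of $f$ are bounded, so
\[Q_vf\ge\Big(\frac\lambda2y^2\chi(y/r)^2-C|v-b^-|^2\Big)\mathbf 1_{\{0<y<\rho_0\}}-Ch.\]
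Hence $\int_{\{0\le y\le r\}}y^2d\mu_N\le C(r^2|J_N|+h)\le Ch$. The interval $[h^{1/2}\ell^{1/4},r]$ contains at least $c\ln\ell$ disjoint intervals of the form $[s/2,3s]$. One of them has the required property.

Finally, let $\gamma'\subset\Ma$ be nonhyperbolic. Its exponents vanish, so $G^+=G^-\triangleq G$ on $\gamma'$. By Dini's theorem, $G_t^\pm\to G$ uniformly there. By \eqref{prel:eq:sandwich}, uniformly in $z\in\gamma'$,
\[u^-(z+e)=u^-(z)+\nabla u^-(z)\cdot e+\tfrac12G(z)e\cdot e+o(|e|^2).\]
The function $u^-$ is semiconvex. Apply the subgradient inequality at $z+e$ to increments of length $\varepsilon|e|$, and then let $\varepsilon\to0$. This shows that its subgradients satisfy $q(z+e)=\nabla u^-(z)+G(z)e+o(|e|)$. So the field $\hat b\triangleq H_p(x,-q(x))$ satisfies
\[\hat b(z+e)=b(z)+K(z)e+o(|e|),\qquad K\triangleq H_{px}-H_{pp}G.\]

The equation $\dot e=Ke$ describes the linearized flow on the Green bundle. It has the periodic solution $\dot\gamma'$. Its second multiplier is positive and of modulus one, and hence equals $1$. The adjoint equation therefore has a periodic solution conormal to $\gamma'$. Let $y$ be a smooth function that vanishes on $\gamma'$ and has this solution as its gradient there. Then $\hat b\cdot\nabla y=o(|y|)$. Moreover, $\int|v-\hat b|^2d\mu_N\le Ch$ by \eqref{chain:eq:coercive}.

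Apply \eqref{two:eq:flux} at $\gamma'$ to $f=F(\ln y)$, where $0\le F'\le1$, $|F''|\le C$, $F'(\ln y)$ is supported in $\{h^{1/4}\le y\le\rho'\}$, and $f_\infty\ge\ell/5$. We get $\kappa/5\le\sup_{0<y\le\rho'}|\hat b\cdot\nabla y|/y$. Letting $\rho'\to0$ gives $\kappa=0$.
\end{proof}

\subsection{Lower bound}
\begin{lemma}\label{two:lm:lower}
Consider the subsequence given by Lemma~\ref{two:lm:flux}. If $\Ma$ contains a nonhyperbolic orbit, then $\liminf\EN\ge\Gamma^+(\mu)$. Otherwise,
\[\liminf\EN\ge\Gamma^+(\mu)-\kappa\sum_{j=1}^m\frac{\alpha_j}{\lambda_j}(\Gamma_j^+-\Gamma_j^-).\]
\end{lemma}
\begin{proof}
The hyperbolic orbits are isolated in $\Ma$, so we can enumerate them. Fix $\tau\in\mathbb N$, and call the first $\tau$ of them \emph{marked}. For a hyperbolic cycle take $\tau\ge m$, and assign to $\gamma_j$ the numbers $n=n_j$, $\alpha=\alpha_j$. In the other case assign $n=\infty$, $\alpha=1/2$ to each marked orbit. Fix $\delta\in(0,1/2)$ and then a small $\rho>0$. Constants may depend on $\tau$, $\delta$ and $\rho$. We construct a test function for \eqref{chain:eq:basic}.

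\emph{Step 1: a fixed subsolution.} On the outgoing collar $\{0\le y\le\rho\}$ of each marked orbit, take $\chi$ as in \eqref{two:eq:step}, equal to $1$ for $y\ge\rho e^{-\lambda\tau}/2$. Put $\chi=1$ on the rest of the torus, and set
\[w_0\triangleq\min\{u^+,u^-+\varepsilon_0\chi\},\qquad w\triangleq R_\tau w_0.\]
The function $w_0$ is continuous across the marked orbits, since $u^+=u^-$ there. By \eqref{two:eq:step} it is a subsolution, and $u^-\le w\le w_0$. Close to a marked orbit we thus have $w=S^-$ on the outgoing side. On the incoming side we have $w=S^+$, as in Lemma~\ref{green:lm}. Let $x'$ be the point from which the flow of $b^-$ reaches $x$ in time $\tau$. Using $x'$ in the definition of $R_\tau w_0(x)$ gives
\begin{equation}\label{two:eq:window}
w(x)-S^-(x)\ge\min\{B(x'),\varepsilon_0\}\qquad\text{for }\rho/2\le y(x)\le\rho.
\end{equation}

\emph{Step 2: a correction on the outgoing side.} If $n=\infty$, put $W=0$ and $k=0$. Now let $n<\infty$. The function $\sigma\triangleq\ln y-\lambda\vartheta\in\mathbb R/\lambda P\mathbb Z$ is a first integral of $b^-$ in the collar. On $\Au$ it takes a finite set of values $Z$. Choose a function $\psi(\sigma)$, smooth and positive off $Z$, with
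\[\psi\le\delta,\qquad|\psi'|\le1-2\delta,\qquad\psi=(1-2\delta)\dist(\cdot,Z)\ \text{ near }Z.\]
Then $\psi^2$ is smooth. For a small constant $\varepsilon_1>0$, define
\[W\triangleq k\zeta^2,\qquad\zeta\triangleq y\psi(\sigma),\qquad\frac1k\triangleq\frac1{k_0}+\frac{y^2}{\varepsilon_1h^{2\alpha}}.\]
We have $b^-\cdot\nabla\zeta=\lambda\zeta$, and \eqref{two:eq:riccati} gives $b^-\cdot\nabla k+2\lambda k=ak^2$. Therefore
\[b^-\cdot\nabla W=ak^2\zeta^2,\qquad\partial_yW=2k\zeta\Big(\psi'+\frac k{k_0}\psi\Big),\qquad\partial_\vartheta W=O(k\zeta y).\]
Since $k\le k_0$, expansion \eqref{two:eq:H} yields
\begin{equation}\label{two:eq:strict}
H(x,-\nabla(S^-+W))=ak^2\zeta^2\Big[-1+\Big(\psi'+\frac k{k_0}\psi\Big)^2+O(y)\Big]\le-\frac\delta2\,ak^2y^2\psi^2.
\end{equation}
The term $O(y)$ here does not depend on $\rho$, $\varepsilon_1$ or $N$, and $\rho$ is chosen to make it at most $\delta/2$.

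Derivatives of order $i\ge1$ of $\ln k$ and of $\sigma$ are $O(y^{-i})$, and derivatives in $\vartheta$ alone are bounded. Hence $|D^2W|\le C$ and $|D^3W|\le C/y$, while
\[D^2W=\big[k(\psi^2)''+O(k\psi)\big]\nabla y\otimes\nabla y+O(y).\]
Moreover, $(\psi^2)''\ge2(1-2\delta)^2-C\psi$. The error $Ck\psi$ is absorbed by \eqref{two:eq:strict}, because $cNk^2y^2\psi^2-Ck\psi\ge-Ch/y^2$. By \eqref{chain:eq:taylor} and \eqref{chain:eq:fenchel}, for $\sqrt h\le y\le\rho$ we get
\begin{equation}\label{two:eq:theta}
\Theta_N[S^-+W]\ge\frac12\sum_i|v_i|\Big[\partial_{ii}S^-+2(1-2\delta)^2k(\partial_iy)^2\Big]-C\Big(y+\frac h{y^2}\Big).
\end{equation}

On compact subsets of the collar away from $\gamma$, we have $B\ge c\dist(\sigma,Z)^n\ge c\psi^n$. On the other hand, $W\le\varepsilon_1h^{1-2/n}\psi^2\le\varepsilon_1(h+\psi^n)$. So, for small $\varepsilon_1$, inequality \eqref{two:eq:window} gives
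\begin{equation}\label{two:eq:glue}
S^-+W-h\le w\qquad\text{for }\rho/2\le y\le\rho.
\end{equation}
Both \eqref{two:eq:theta} and \eqref{two:eq:glue} also hold for $n=\infty$.

\emph{Step 3: gluing.} Take $r_N$ from the third statement of Lemma~\ref{two:lm:flux}. Let $\chi_0$ and $\chi_1$ be smooth functions with values in $[0,1]$. Assume that $\chi_0(t)=1$ for $t\le1$ and $\chi_0(t)=0$ for $t\ge2$, while $\chi_1(y)=0$ near $y=0$ and $\chi_1(y)=1$ for $y\ge\rho/2$. On each marked collar put
\[\widetilde W\triangleq W+\chi_0(y/r_N)(S^+-S^--W),\qquad f_N\triangleq\max\big\{w,\,S^-+\widetilde W-h\chi_1(y)\big\}.\]
Elsewhere put $f_N\triangleq w$. By \eqref{two:eq:glue}, $f_N=w$ for $\rho/2\le y\le\rho$. For $0<y\le2\rho'$, with a small fixed $\rho'$, we have $f_N=S^-+\widetilde W$. For $-\rho'\le y\le r_N$ we have $f_N=S^+$.

In the shell $\{r_N/2\le y\le3r_N\}$ we have $|\nabla\widetilde W|\le Cy$, $|b^-\cdot\nabla\widetilde W|\le Cy^2$ and $|D^2\widetilde W|\le C$. So $\Theta_N[f_N]\ge-C_1Ny^2$ there, by \eqref{two:eq:H}. Outside the shells $\Theta_N[f_N]\ge-C$. Indeed, $Q_v$ applied to a maximum is at least $Q_v$ applied to the function attaining it, so we can use \eqref{two:eq:theta} and Lemma~\ref{chain:lm:reg}.

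\emph{Step 4: passage to the limit.} Put $r_N'\triangleq\max\{r_N,h^\alpha/\ell\}$ and
\[\Psi_N\triangleq\Theta_N[f_N]+\sum_{\text{marked orbits}}\Big[2C_1Ny^2\,\mathbf 1_{\{r_N/2\le y\le3r_N\}}+(g^+-g^-)(\vartheta)\,\mathbf 1_{\{r_N'\le y\le\rho'\}}\Big].\]
We claim that $\Psi_N$ dominates the function equal to $g^+-4\delta(g^+-g^-)$ on the marked orbits and to $g_\tau^-$ on the rest of $\Ma$. Near the unmarked orbits $f_N=w$, and Lemma~\ref{chain:lm:reg} applies. For points converging to a marked orbit there are four cases.
\begin{itemize}
\item If $y<r_N/2$, then $f_N=S^+$ nearby, and the lower limit is at least $g^+$.
\item In the shell, $\Psi_N\ge C_1Ny^2\to\infty$.
\item If $3r_N<y<r_N'$, then $n<\infty$ and $k/k_0\to1$. By \eqref{two:eq:theta} and \eqref{two:eq:riccati}, the lower limit is at least $g^-+(1-2\delta)^2(g^+-g^-)$.
\item If $y>3r_N$ and $y\ge r_N'$, then \eqref{two:eq:theta} contributes at least $g^-$, and the last indicator adds $g^+-g^-$.
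\end{itemize}
Integrate $\Psi_N$ against $\mu_N$. The term $\Theta_N[f_N]$ gives $\EN$. By Lemma~\ref{two:lm:flux}, the shell terms give $o(1)$, and the last term for an orbit $\gamma$ tends to $\alpha\kappa\lambda^{-1}(\Gamma^+(\mu_\gamma)-\Gamma^-(\mu_\gamma))$. Apply \eqref{chain:eq:fatou}, and let $\delta\to0$ and $\tau\to\infty$. This proves both assertions. For the first, recall that $\kappa=0$ in that case, and that $g^-=g^+$ on nonhyperbolic orbits.
\end{proof}

\subsection{Upper bound and proof of the main theorem}
\begin{lemma}\label{two:lm:upper}
If there is a hyperbolic cycle, then $\limsup\EN\le\Gamma_\circ$.
\end{lemma}
\begin{proof}
In each annulus $U_j$ choose an orbit of $\Au$ along which $B$ vanishes to order $n_j$. Call it the $j$-th connection. Fix a small $\rho>0$. Let $I_j\subset\{0<\tilde y<\rho\}$ be a closed disc on the incoming side of $\gamma_j$, centered on the $(j-1)$-th connection, and put
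\[M_j\triangleq\max_{I_j\cap\Lambda_N}(\varphi_N-u^+).\]
Fix $j$ and a finite even number $n$ with $2\le n\le n_j$. Write $\alpha\triangleq\frac12-\frac1n$ and $\lambda\triangleq\lambda_j$. We shall prove that
\begin{equation}\label{two:eq:passage}
M_j\le M_{j+1}+\frac{h\ell}{\lambda}\Big[(1-\alpha)\Gamma_j^++\alpha\Gamma_j^--\EN+O(\rho)+o(1)\Big].
\end{equation}
Here and below the constants in $O(\rho)$ do not depend on $\rho$ or $N$. The lemma follows by summing \eqref{two:eq:passage} over the cycle, letting $N\to\infty$ and $\rho\to0$, and then letting $n$ increase to $n_j$.

Suppose that the chain is driven up to an integrable stopping time $T$ by the feedback $v=H_p(x,-\nabla f)$ of a locally defined smooth function $f$. By \eqref{chain:eq:basic} and Dynkin's formula,
\begin{equation}\label{two:eq:dynkin}
(\varphi_N-f)(X_0)\le\E(\varphi_N-f)(X_T)+h\,\E\int_0^T\big(\Theta_N[f]-\EN\big)\,dt.
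\end{equation}
We start at a point attaining $M_j$ and apply \eqref{two:eq:dynkin} in three successive stages. In stage $i$, Lemma~\ref{chain:lm:conf} will provide a variable $\Xi_i$. We abort the construction as soon as one of these variables exceeds $\ell^2$. This has probability $O(h^2)$, and all the functions $\varphi_N-f$ are bounded. So aborted paths do not affect \eqref{two:eq:passage}.

\emph{Stage 1: arrival.} Use $f=S^+$ for the time $\ell/(2\lambda)$. Recall that $S^+=u^+$ on $I_j$. Lemma~\ref{chain:lm:conf} applies, with $k=1$, to the function $(\tilde y-e^{-\lambda t}\tilde y(X_0))^2$. Hence the chain stays in $\{|\tilde y|\le2\rho\}$, and at the end
\begin{equation}\label{two:eq:arrive}
y^2\le Ch(1+\Xi_1).
\end{equation}
In this stage $\Theta_N[f]=g^+(\tilde\vartheta)+O(\rho)$. Apply Dynkin's formula to a periodic primitive of $g^+-\Gamma_j^+$. It shows that the expected integral in \eqref{two:eq:dynkin} equals
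\begin{equation}\label{two:eq:cost1}
\frac\ell{2\lambda}\big[\Gamma_j^+-\EN+O(\rho)+o(1)\big].
\end{equation}

\emph{Stage 2: departure.} Lift $\vartheta$ to the real line. Choose its origin so that the $j$-th connection is the curve $y=y_*(\vartheta)\triangleq\rho e^{\lambda\vartheta}$. Lift the current state so that $|\vartheta+\ell/(2\lambda)|\le P$. Until the first time when $\vartheta\ge0$, use
\[f=S^-+W,\qquad W\triangleq k\zeta^2,\qquad\zeta\triangleq y-y_*(\vartheta),\qquad\frac1{k(\vartheta)}\triangleq\frac1{k_0(\vartheta)}+\frac{y_*(\vartheta)^2}{h^{2\alpha}}.\]
As before, $b^-\cdot\nabla\zeta=\lambda\zeta$ and $k'+2\lambda k=ak^2$. In particular, the derivatives of $k$ are $O(k)$. In the region $|\zeta|\le\rho$, $y_*\le2\rho$, we have $|D^3W|\le C$ and
\[b^-\cdot\nabla W=ak^2\zeta^2,\qquad\nabla W=2k\zeta(\nabla y+O(\rho)),\qquad D^2W=2k(\nabla y\otimes\nabla y+O(\rho)).\]
The feedback is $v=b^--H_{pp}\nabla W+O(|\nabla W|^2)$. Together with \eqref{two:eq:H}, this gives
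\begin{equation}\label{two:eq:depart}
v\cdot\nabla W=-akW(1+O(\rho)),\qquad H(x,-\nabla f)=O(\rho)\,kW,\qquad Q_v\vartheta=1+O(\rho).
\end{equation}

Hence the expected duration of the stage is at most $C\ell$, and Lemma~\ref{chain:lm:conf} applies to $W$. By \eqref{two:eq:arrive}, throughout the stage
\begin{equation}\label{two:eq:size}
W\le Ch(1+\Xi_1+\Xi_2),\qquad\zeta^2\le Ch^{-2\alpha}W\le Ch^{2/n}(1+\Xi_1+\Xi_2).
\end{equation}
In particular, for large $N$ the chain does not leave the above region before the stage ends or is aborted.

By \eqref{chain:eq:taylor}, \eqref{two:eq:riccati} and \eqref{two:eq:depart},
\[\Theta_N[f]=g_*(\vartheta)+O(\rho)(1+NkW),\qquad g_*\triangleq g^-+\frac k{k_0}(g^+-g^-).\]
Since $Q_vW\le-ckW+Ch$, Dynkin's formula gives $\E\int NkW\,dt\le C\ell$, with $C$ independent of $\rho$. The ratio $k/k_0$ differs from the indicator of $\{\vartheta<-\alpha\ell/\lambda\}$ by a function whose $L^1$ norm is bounded uniformly in $N$. Now apply Dynkin's formula to a primitive of $g_*-\EN$. Up to an error $\ell(O(\rho)+o(1))$, the expected integral in \eqref{two:eq:dynkin} equals
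\begin{equation}\label{two:eq:cost2}
\int_{-\ell/(2\lambda)}^0(g_*-\EN)\,d\vartheta=\frac\ell\lambda\Big[\Big(\frac12-\alpha\Big)\Gamma_j^++\alpha\Gamma_j^--\frac12\EN\Big]+O(1).
\end{equation}

\emph{Stage 3: transit.} By \eqref{two:eq:size}, the chain is now within $o(1)$ of the point $(\vartheta,y)=(0,\rho)$ of the $j$-th connection. Use $f=u^+$ for the time that this point needs to reach the center of $I_{j+1}$. This function is smooth near the connection. Let $z(t)$ be the trajectory of its feedback issuing from the current state. Lemma~\ref{chain:lm:conf} applies, with $k=1$, to $e^{-Ct}|x-z(t)|^2$ for a large $C$. Hence, unless aborted, the chain ends in $I_{j+1}$. The integral in \eqref{two:eq:dynkin} is $O(1)$.

It remains to account for the two changes of $f$. At the first one,
\[\varphi_N-S^+\le(\varphi_N-S^--W)+W,\]
and $\E W=o(h\ell)$ by \eqref{two:eq:size}. At the second one $S^-=u^-$, so
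\[\varphi_N-S^--W\le(\varphi_N-u^+)+B.\]
There $B\le C|\zeta|^n\le Ch(1+\Xi_1+\Xi_2)^{n/2}$, whence $\E B=o(h\ell)$ by Lemma~\ref{chain:lm:conf}. Adding \eqref{two:eq:cost1} and \eqref{two:eq:cost2}, we obtain \eqref{two:eq:passage}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two:th}]
In the first case the Mather measure is unique. Every static class carries a Mather measure, so there is one class and the normalized solution is unique. Convergence follows from compactness.

Consider the second case. Since $d=2$, a nonhyperbolic periodic orbit has only zero exponents. So, if all hyperbolic orbits are isolated in $\Au$, Theorem~\ref{green:th} applies. Otherwise Lemma~\ref{two:lm:structure} applies, and $\Ma$ contains a nonhyperbolic orbit because there is no hyperbolic cycle. Lemma~\ref{two:lm:lower} and Theorem~\ref{bounds:th} then give the first two conclusions of Theorem~\ref{green:th}. The third holds because there is a single static class.

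In the third case there is again a single static class, so $\varphi_N$ converges. Let $\mathcal E$ denote the minimum in the statement. By Theorem~\ref{bounds:th} and Lemma~\ref{two:lm:upper}, $\limsup\EN\le\mathcal E$. Take any subsequence along which $\EN$ converges and $\mu_N\to\mu$. With $\kappa$ from Lemma~\ref{two:lm:flux}, put
\[t_\circ\triangleq\kappa\sum_j\lambda_j^{-1},\qquad t_j\triangleq\mu(\gamma_j)-\kappa\lambda_j^{-1}.\]
These numbers are nonnegative and sum to one, and $\mu=t_\circ\mu_\circ+\sum_jt_j\mu_{\gamma_j}$. Lemma~\ref{two:lm:lower} now reads
\[\lim\EN\ge t_\circ\Gamma_\circ+\sum_jt_j\Gamma_j^+\ge\mathcal E.\]
Hence both inequalities are equalities, and the weights of the nonminimal entries vanish.
\end{proof}

\section{Examples}\label{sect:ex}
We show that both alternatives in \eqref{intro:eq:cycle} and all values of $n_j$ occur. Let $V\ge0$ be a smooth function on $\mathbb T^1$ with exactly $m$ zeros $s_1,\dots,s_m$, where $V''(s_j)=\lambda_j^2/2$ and $\lambda_j>0$. Put $s\triangleq x_1-x_2$ and $p_*\triangleq\int_0^1\sqrt V\,ds$. For $0\le p\le p_*$, consider
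\[L(x,v)=\tfrac14(v_1+v_2-2)^2+\tfrac14(v_1-v_2)^2+V(s)-p(v_1-v_2).\]
Let $w(s)$ be a periodic function with $w'=p-(p/p_*)\sqrt V$. Then
\begin{equation}\label{ex:eq}
L+\nabla w\cdot v=\tfrac14(v_1+v_2-2)^2+\tfrac14\Big(v_1-v_2-\frac{2p}{p_*}\sqrt V\Big)^2+\Big(1-\frac{p^2}{p_*^2}\Big)V.
\end{equation}
Thus $\bar H=0$, and $\Ma$ consists of the circles $\gamma_j=\{s=s_j\}$, run with velocity $(1,1)$. They are hyperbolic with exponents $\lambda_j$. On $\gamma_j$ we have $G^\pm_{11}=G^\pm_{22}=\pm\lambda_j/2$, so $\Gamma_j^\pm=\pm\lambda_j/2$.

For $p<p_*$ we have $\Au=\Ma$. Hence $\EN\to\frac12\min_j\lambda_j$, and the measures $\mu_N$ concentrate on the orbits with the smallest exponent. For $p=p_*$ the whole torus is one static class, so $B\equiv0$ and all $n_j$ are infinite. Hence
\[\EN\to0,\qquad\mu_N\to\sum_j\beta_j\mu_{\gamma_j}.\]
The Mather set is the same in the two cases, yet the first order error jumps at $p=p_*$. If $m\ge2$ and the smallest exponent is attained only once, the selected measure jumps as well.

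Keep $p=p_*$, and choose even numbers $n_j\ge2$. In the $j$-th annulus, label the orbits by a smooth transverse coordinate $\sigma\in\mathbb R/\mathbb Z$. Add to $L$ the potential $\chi_j(s)\sin^{n_j}(\pi\sigma)$, where $\chi_j\ge0$ is smooth, nonzero and supported inside the annulus. The orbits $\sigma=0$ still form a cycle of zero action, and the Mather set does not change.

At a point with small $\sigma$ and $\chi_j>0$, following the old orbit shows that $B\le C\sigma^{n_j}$. Conversely, by \eqref{ex:eq}, a curve through this point either pays $c\sigma^{n_j}$ in potential or pays $c\sigma^2$ to deviate from the old orbit. So $B$ vanishes exactly to order $n_j$, and Theorem~\ref{two:th} gives
\[\lim_{N\to\infty}\EN=\min\Bigg\{\frac12\min_j\lambda_j,\ \frac{\sum_jn_j^{-1}}{\sum_j\lambda_j^{-1}}\Bigg\}.\]
For instance, let $m=2$, $\lambda_1=1$ and $\lambda_2=2$. If $n_1=n_2=2$, then $\EN\to1/2$ and $\mu_N\to\mu_{\gamma_1}$. If $n_1=n_2=4$, then $\EN\to1/3$ and $\mu_N\to\frac23\mu_{\gamma_1}+\frac13\mu_{\gamma_2}$. These two Lagrangians coincide near their common Mather set and can be taken arbitrarily close in $C^\infty$.

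Finally, convergence can fail in Theorem~\ref{green:th} when the minimizer is not unique. Let $L=\frac12|v|^2+V(x)$, where $V\ge0$ vanishes only at $(1/2,0)$ and $(1/3,0)$. Then $\Gamma^+\equiv0$ on $\MM$. For $N=2^k$ the only lattice Mather measure is the Dirac measure at the first point, and for $N=3^k$ it is the Dirac measure at the second.

\end{document}
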